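\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\III}{\mathrm{III}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\vu}{\mathsf{u}}
\newcommand{\vw}{\mathsf{w}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\vp}{\mathsf{p}}
\newcommand{\vq}{\mathsf{q}}
\newcommand{\vr}{\mathsf{r}}

\begin{document}

\title{Exact lower bounds for rescaled split-radix\\
type-IV DCT, DST, and MDCT algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the operation count of Shao and Johnson for the type-IV discrete cosine transform (DCT-IV), $\frac{17}{9}N\log_2N+O(N)$, cannot be lowered by a single operation through any other rescaling of their algorithm, for any power-of-two size $N\ge2$. The bound holds for all algorithms built on the same split-radix network of $2\times2$ blocks, with arbitrary real constants and with each block computed by any linear program having two additions. It remains true when multiplications by rational numbers are free. In the same model we obtain the exact minima for the type-IV sine transform (DST-IV), the modified DCT (MDCT), and the scaled-output DCT-III and DCT-IV. We also show that the constant $\frac{34}{9}$ is optimal among rescalings of the conjugate-pair split-radix FFT that use one real factor per complex value. The proofs bound the savings by the number of independent cycles in a graph, and restrict these cycles using the multiplicative independence of cyclotomic units.
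\end{abstract}

\section{Introduction}

In this paper, we determine how many real additions and multiplications (\emph{flops}) can be removed from the split-radix DCT-IV by changing its constants. For $N=2^m$, the classical algorithm \cite{Wang85} takes $2Nm+N$ flops. Shao and Johnson \cite{SJ} rescaled its subtransforms, following the improved fast Fourier transform (FFT) of \cite{JF,LVB}, and reached
\begin{equation}
F(N)=\frac{17}{9}Nm+\frac{31}{27}N+\frac29(-1)^m m-\frac4{27}(-1)^m .
\label{eq:F}
\end{equation}
They left open whether a more general rescaling would save more. Their algorithm uses three patterns of scale factors, whereas each of its $\Theta(N\log N)$ intermediate values could be given a factor of its own, and the resulting constants could cancel through trigonometric identities.

We show that none of this freedom helps. The recursions of \cite{SJ} define networks $\IV_N$ and $\III_N$ of $2\times2$ blocks, for the DCT-IV and the DCT-III. An \emph{implementation} of a network replaces each block by any linear program with at most two additions and arbitrary real constants (Sec.~\ref{sec:review}). Put
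\begin{equation}
M_S(N)=\frac19Nm-\frac1{27}N+\frac19(-1)^m m+\frac1{27}(-1)^m .
\label{eq:MS}
\end{equation}

\begin{theorem}\label{thm:main}
Let $N=2^m\ge2$. The minimum flop count is
\begin{enumerate}
\item $F(N)$, over implementations of $\IV_N$ that compute the DCT-IV times a fixed $\rho\ne0$ with $\rho^2$ rational;
\item $F(N)-N$, over implementations of $\IV_N$ that compute the DCT-IV up to nonzero factors on the outputs;
\item $2Nm-N+1-M_S(N)$, over implementations of $\III_N$ that compute the DCT-III up to nonzero factors on the outputs.
\end{enumerate}
These minima do not change if multiplications by rational constants are free.
\end{theorem}

The upper bounds are those of \cite{SJ}, and our contribution is the matching lower bounds. Table~\ref{tab:counts} lists some values. The corresponding statements for the DST-IV and MDCT follow. The proof also shows that the nested products of sines and cosines used as scale factors in \cite{SJ} must occur in every optimal implementation, up to the choice between sine and cosine and a simple constant.

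\begin{table}
\centering
\begin{tabular}{|r|r|r|r|r|}
\hline
$N$ & adds & unscaled mults & minimum mults & $F(N)$\\
\hline\hline
8 & 30 & 26 & 24 & 54\\
16 & 82 & 62 & 58 & 140\\
32 & 206 & 146 & 132 & 338\\
64 & 498 & 334 & 302 & 800\\
128 & 1166 & 754 & 672 & 1838\\
256 & 2674 & 1678 & 1490 & 4164\\
512 & 6030 & 3698 & 3260 & 9290\\
1024 & 13426 & 8078 & 7094 & 20520\\
\hline
\end{tabular}
\caption{\label{tab:counts}Operation counts for the DCT-IV on the network $\IV_N$. The minimum is over all implementations.}
\end{table}

The same method applies to the complex discrete Fourier transform (DFT), where it shows that the leading constant of \cite{JF,LVB,Bernstein} is the limit of real rescaling.

\begin{theorem}\label{thm:fft}
Consider an implementation of the conjugate-pair split-radix FFT of size $N=2^m$, with two additions per real $2\times2$ block, in which every complex value passed between blocks is a nonzero real multiple of its usual value. It takes at least $\frac{34}{9}Nm-O(N)$ flops, even if the inputs and outputs may also carry real factors and rational multiplications are free.
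\end{theorem}

These are bounds for particular networks, and other algorithms do better. The DFT constant $\frac{34}{9}$ was lowered to $3.76875$ by Sergeev \cite{Sergeev} and to $\frac{15}{4}$ by Alman and Rao \cite{AR}. Recent preprints obtain $O(N(\log N)^{1-\delta})$ exact operations for a small $\delta>0$ \cite{OpenAI,YaoLiu}. Such gains pass to the DCT-IV through a DFT of half the length \cite{DMP}. Our theorems show that a change in the pattern of additions, or in the type of scale factor for the DFT, is necessary for any of them.

The closest earlier lower bounds that we know are due to Haynal and Haynal \cite{HH}, who also fix a flowgraph and optimize its constants. They treat individual sizes with a satisfiability solver and allow only roots of unity, which excludes rescaling. The $\Omega(N\log N)$ bounds of Morgenstern \cite{Morgenstern}, Papadimitriou \cite{Papadimitriou}, and Ailon \cite{Ailon} assume bounded constants, a restricted flowgraph, and good conditioning, respectively, and do not determine the number of multiplications. When additions are unlimited, $O(N)$ irrational multiplications suffice \cite{FW}. Our argument uses two existing tools. One is the view of rescaling as switching in a gain graph, with cancellations corresponding to balanced cycles \cite{Zaslavsky}. The other is the classical independence theorem for cyclotomic units \cite{Washington}.

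We begin by reviewing the networks. We then determine what an inexpensive block implies about the scale factors around it, and collect this information in a graph whose cycles account for all savings. Counting the cycles proves Theorem~\ref{thm:main}. The last sections treat the DST-IV, the MDCT, and the FFT.

\section{Review of the DCT-IV network}\label{sec:review}

\subsection{Recursive decomposition}

All sizes are powers of two. For $0\le k<n$, the unnormalized transforms are
\begin{align*}
C^{\IV}_k&=\sum_{j=0}^{n-1}x_j\cos\frac{\pi(2j+1)(2k+1)}{4n},\\
C^{\III}_k&=\sum_{j=0}^{n-1}x_j\cos\frac{\pi j(2k+1)}{2n}.
\end{align*}

For $n\ge2$, the network $\IV_n$ sets $w_0=x_0$ and $v_{n/2}=x_{n-1}$, and applies the \emph{input butterflies}
\begin{equation}
w_j=x_{2j-1}+x_{2j},\qquad v_j=x_{2j-1}-x_{2j}
\label{eq:in}
\end{equation}
for $0<j<n/2$. Two copies of $\III_{n/2}$ then compute
\[
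W_k=\sum_{j=0}^{n/2-1}w_j\cos4j\phi_k,\qquad
V_k=\sum_{j=1}^{n/2}v_j\sin4j\phi_k ,
\]
where $\phi_k=\pi(2k+1)/(4n)$ and $0\le k<n/2$. (The second sum is $(-1)^k$ times the DCT-III of $v_{n/2},\dots,v_1$.) The outputs come from the \emph{rotations}
\begin{equation}
\begin{aligned}
C^{\IV}_k&=W_k\cos\phi_k+V_k\sin\phi_k,\\
C^{\IV}_{n-1-k}&=W_k\sin\phi_k-V_k\cos\phi_k .
\end{aligned}
\label{eq:rot}
\end{equation}

For $n\ge2$, the network $\III_n$ computes the DCT-III $U_k$ of the even-indexed inputs with $\III_{n/2}$, and the DCT-IV $Y_k$ of the odd-indexed inputs with $\IV_{n/2}$. It ends with the \emph{output butterflies}
\begin{equation}
C^{\III}_k=U_k+Y_k,\qquad C^{\III}_{n-1-k}=U_k-Y_k
\label{eq:out}
\end{equation}
for $0\le k<n/2$. The networks of size 1 are bare wires, which we call \emph{leaves}. The factor $1/\sqrt2$ of the size-1 DCT-IV is placed in the following block, so that $\III_2$ is the single block $x_0\pm x_1/\sqrt2$.

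\subsection{Implementations}

A linear program consists of additions, subtractions (counted as additions), and multiplications by real constants. Sign changes are free, as in \cite{SJ}. The blocks of a network are the instances of (\ref{eq:in})--(\ref{eq:out}), and the four wires at a block are its \emph{ports}. An implementation keeps the wiring between blocks and gives each block its own program, with two inputs, two outputs, and at most two additions. The second addition may use the result of the first, as in lifting steps or chained fast plane rotations \cite{AP}.

Suppose that a network has $R$ rotations and $P$ copies of $\III_2$. Evaluating the equations above literally takes $4R+P$ multiplications. The total is then $2Nm+N$ flops for $\IV_N$ and $2Nm-N+1$ for $\III_N$. Algorithms 2--4 of \cite{SJ} are implementations that save $M_S(N)$ multiplications for the scaled-output DCT-III and $2M_S(N/2)$ for the DCT-IV, with any normalization $\rho$. They save $N$ more when the DCT-IV outputs may be scaled. Since
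\begin{equation}
F(N)=2Nm+N-2M_S(N/2),
\label{eq:FMS}
\end{equation}
these results give the upper bounds in Theorem~\ref{thm:main}.

For the lower bounds, we define the \emph{cost} of a program to be its number of multiplications by irrational constants.

\section{Scale factors around one block}

\subsection{Scale factors from arbitrary constants}

The \emph{standard form} of a wire is the linear form in the inputs that it carries under (\ref{eq:in})--(\ref{eq:out}).

\begin{lemma}\label{lem:rigid}
If the input and output wires of an implementation of $\III_n$ or $\IV_n$ carry nonzero multiples of their standard forms, then so do all wires between blocks.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. The whole map is nonsingular, and hence so are all blocks and subnetworks.

In $\III_n$, the two wires entering the $k$th final butterfly therefore carry forms in the span of $U_k$ and $Y_k$. One involves only even-indexed inputs and the other only odd-indexed inputs. They are thus multiples of $U_k$ and $Y_k$, and induction applies.

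In $\IV_n$, the wires entering the $k$th final rotation carry forms in the span of $W_k$ and $V_k$. The first does not involve $x_{n-1}$, which occurs in $V_k$ but not in $W_k$, so it is a multiple of $W_k$. The inputs of the first subnetwork consequently lie in the span of the $w_j$. The $w_j$ have disjoint supports, and the $j$th input involves only the variables of $w_j$, so it is a multiple of $w_j$. The same argument with $x_0$ treats the second subnetwork, and induction applies to both.
\end{proof}

Let $\Gamma=\mathbb R^\times/\mathbb Q^\times$, and write $\lambda\equiv\lambda'$ when $\lambda/\lambda'$ is rational. If a value is $\lambda$ times a standard form, its \emph{scale} is the class of $\lambda$ in $\Gamma$.

\subsection{Independence of the angles}

For $n\ge2$, let
\[
\Phi_n=\{\pi(2k+1)/(4n):0\le k<n/2\}
\]
be the set of angles in (\ref{eq:rot}), and let $\Phi_{\le n}=\Phi_2\cup\Phi_4\cup\dots\cup\Phi_n$. For $n\ge4$, we call $\phi$ and $\pi/4-\phi$ in $\Phi_n$ \emph{twins}. Let $\phi^*$ be whichever of $2\phi$ and $\pi/2-2\phi$ lies in $\Phi_{n/2}$. Two distinct angles have the same $\phi^*$ exactly when they are twins. The number $\sin2\phi$ equals $\sin\phi^*$ for one twin and $\cos\phi^*$ for the other.

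We use the following classical fact \cite[Lemma~8.1 and Theorem~8.2]{Washington}. If $n\ge2$ is a power of two, the $n-1$ numbers
\begin{equation}
\frac{\sin(\pi a/4n)}{\sin(\pi/4n)},\qquad a\text{ odd},\quad 1<a<2n,
\label{eq:units}
\end{equation}
are multiplicatively independent algebraic units.

\begin{lemma}\label{lem:chi}
For each $\phi\in\Phi_n$ there is a homomorphism $\chi_\phi:\Gamma\to(\mathbb Q,+)$ such that
\[
\chi_\phi(\sin\phi)=1,\qquad\chi_\phi(\cos\phi)=-1,
\]
and $\chi_\phi(\sin\psi)=\chi_\phi(\cos\psi)=0$ for all other $\psi\in\Phi_{\le n}$. It vanishes on square roots of positive rationals.
\end{lemma}

\begin{proof}
Let $L$ be the quotient of the $\mathbb Q$-vector space $\mathbb R$ by the span of the logarithms of positive rationals. Write $\ell(x)$ for the image of $\log|x|$ in $L$. Then
\begin{equation}
\begin{aligned}
2\ell(\sin\psi)&=\ell(\sin2\psi)+\ell(\tan\psi),\\
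2\ell(\cos\psi)&=\ell(\sin2\psi)-\ell(\tan\psi).
\end{aligned}
\label{eq:double}
\end{equation}
We have $\ell(\sin(\pi/4))=0$. By induction, for $\psi\in\Phi_r$ the vector $\ell(\sin2\psi)$ lies in the span of the $\ell(\tan\psi')$ with $\psi'\in\Phi_{\le r/2}$.

Thus the span of the $n-1$ vectors $\ell(\tan\psi)$, $\psi\in\Phi_{\le n}$, contains the images of the $n-1$ numbers (\ref{eq:units}). These images are independent, because the only rational units are $\pm1$. The vectors $\ell(\tan\psi)$ are therefore independent too. Choose a linear functional that is 2 on $\ell(\tan\phi)$ and 0 on the others, and compose it with $\ell$. Equation (\ref{eq:double}) gives the stated values.
\end{proof}

In particular, if $c=\cos\phi$ and $s=\sin\phi$ with $\phi\in\Phi_n$, then $c^2$, $s^2$, and $c^2/s^2$ are irrational. So is $cs=\frac12\sin2\phi$.

\subsection{Butterflies}

The four standard forms at any block span a plane and are pairwise nonproportional. A program for the block therefore needs both of its additions, one for each output form. Each addition involves three of the four forms, two as operands and one as result, and the first addition has the two input forms as operands. Two forms are \emph{shared} by the additions, while each of the other two is involved in just one.

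Give each form one \emph{occurrence} at its port and one at each addition that involves it. There are ten occurrences, and each has a scale. We will use two observations.
\begin{itemize}
\item All occurrences of a form arise from one value by multiplications. If they have $j$ different scales, that form contributes at least $j-1$ to the cost.
\item The linear relation among three of the forms is unique up to a factor. The three scales at an addition are proportional to its coefficients.
\end{itemize}
In the block $\III_2$ we measure the scale of the second input port relative to $x_1/\sqrt2$, which makes this block an ordinary butterfly.

\begin{lemma}\label{lem:butterfly}
In a butterfly of cost $\mu$, at least $4-\mu$ ports have the same scale.
\end{lemma}

\begin{proof}
All relations have rational coefficients, so each addition has a single scale. If the two additions have the same scale, every port with a different scale contributes at least 1 to the cost. Otherwise each shared form contributes at least 1, and $\mu\ge2$. If $\mu=2$, every port has the scale of one of the additions, so two ports agree. For $\mu\ge3$ there is nothing to prove.
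\end{proof}

\subsection{Rotations}

\begin{lemma}\label{lem:rotation}
Consider a rotation of cost $\mu$ with angle $\phi\in\Phi_n$, and put $c=\cos\phi$ and $s=\sin\phi$. Its ports can be partitioned into at most $\mu$ classes with the following properties.
\begin{enumerate}
\item[(a)] An input and an output in the same class have scale ratio $c^is^j$, for integers $i,j$ with $i+j$ odd.
\item[(b)] Two inputs, or two outputs, in the same class have scale ratio $(c/s)^{\pm1}$ or $(cs)^{\pm1}$. In particular, their scales differ.
\item[(c)] If there are two classes, each consisting of an input and an output, then their input-to-output ratios are $r$ and $r^{\pm1}$ for some $r\in\{c,s\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
With inputs $a,b$ and outputs $y,y'$, the four possible relations are
\begin{equation}
\begin{aligned}
y&=ca+sb,& y'&=sa-cb,\\
a&=cy+sy',& b&=sy-cy'.
\end{aligned}
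\label{eq:relations}
\end{equation}
The first addition uses a relation from the top row.

Form a multigraph whose six nodes are the ports and the additions. For each form and each scale, join the nodes holding occurrences of that form with that scale by a tree, and label its edges with the form. This gives at least $10-(4+\mu)=6-\mu$ edges.

Along a path, the label can change only at an addition. A cycle would have to change label at both additions, so each shared form would have the same scale at both. Comparing two different relations in (\ref{eq:relations}) would then make $c^2/s^2$, $c^2$, or $s^2$ rational. The multigraph is therefore a forest, with at most $\mu$ components. These define the classes.

In (\ref{eq:relations}), the coefficient ratio is always $c^{\pm1}$ for the pairs $\{a,y\}$ and $\{b,y'\}$. It is $s^{\pm1}$ for $\{a,y'\}$ and $\{b,y\}$, and $(c/s)^{\pm1}$ for $\{a,b\}$ and $\{y,y'\}$. A path between two ports changes label either once, or twice by way of a third form. Multiplying the ratios proves (a) and (b). In case (c), each of the two components with ports contains exactly one addition. The component with the first addition gives a ratio $r\in\{c,s\}$, and the complementary pair of ports gives $r^{\pm1}$.
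\end{proof}

Note that $\chi_\phi$ takes an odd integer value on each ratio in (a), and an even integer value on each ratio in (b).

\section{Multiplications in terms of cycles}

Fix an implementation as in part 1 or part 3 of Theorem~\ref{thm:main}. For a graph $G$, write $z(G)$ for its cycle rank, which is the number of edges, minus the number of vertices, plus the number of components. By a cycle we always mean a simple cycle.

\subsection{The graph of an implementation}

We associate a graph with each subnetwork $\III_n$. Every vertex $\mathsf x$ has a scale $\lambda(\mathsf x)\in\Gamma$, and all the graphs share a \emph{ground} vertex of scale 1. Each output butterfly is a vertex, whose scale is a most frequent scale among its four ports. The \emph{top} vertices of $\III_n$, for $n\ge2$, are its $n/2$ final butterflies.

For $n=1$, the graph has one top vertex, of scale 1, joined to the ground. For $n=2$, the single top vertex is joined to the ground if and only if its scale is 1 or $\sqrt2$.

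For $n\ge4$, the network contains a copy of $\III_{n/2}$ computing $U$, and two copies of $\III_{n/4}$ computing $W$ and $V$. Call their graphs $H_U$, $H_W$, and $H_V$. They meet only at the ground. The graph $H$ of $\III_n$ is their union together with $n/4$ \emph{cells}, one for each rotation angle $\phi\in\Phi_{n/2}$.

The rotation with index $k$ produces $Y_k$ and $Y_{n/2-1-k}$, which enter two top vertices $\vp$ and $\vq$. The other inputs of these butterflies are $U_k$ and $U_{n/2-1-k}$. By (\ref{eq:out}), both come from one top vertex $\vu$ of $H_U$. The inputs of the rotation come from top vertices $\vw$ of $H_W$ and $\vv$ of $H_V$. We call $\vu,\vw,\vv$ the \emph{terminals} of the cell. Distinct cells have distinct $\vu$, and twin cells have the same $\vw$ and $\vv$. The edges of the cell are as follows.
\begin{itemize}
\item Join $\vu$ to $\vp$ if their scales agree, and likewise $\vu$ to $\vq$.
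\item Call a port of the rotation \emph{matched} if its scale agrees with that of the corresponding vertex among $\vw,\vv,\vp,\vq$. For each class of Lemma~\ref{lem:rotation}, join the vertices of its matched ports by a tree.
\end{itemize}

The graph of the complete network $\IV_N$ is defined by the same rule with $n=2N$, with two changes. First, $\vp$ and $\vq$ are the output wires of the rotation, and have scale $\rho$. Second, $H_U$ is a single edge from the ground to an auxiliary vertex $\vu$ of scale $\rho$, which is common to all $N/2$ cells.

The \emph{ratio} of an edge or path is the quotient of the scales at its ends. Around any cycle, the ratios multiply to 1 in $\Gamma$.

\subsection{Cost from cycle rank}

\begin{lemma}\label{lem:cost}
If the complete network has graph $H$, the implementation costs at least $4R+P-z(H)$.
\end{lemma}

\begin{proof}
A \emph{defect} is either a leaf whose scale is not 1, or a port of an output butterfly whose scale differs from that of the butterfly. By Lemma~\ref{lem:butterfly}, the cost of an output butterfly is at least its number of defects.

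In each input butterfly, pair each input with a different output. This divides the part of the network before the leaves into $N$ tracks, each running from an input to a leaf. By Lemma~\ref{lem:butterfly}, a butterfly of cost $\mu$ changes the scale on at most $\mu$ tracks. The inputs have scale 1, so the input butterflies together cost at least the number of defective leaves. The total cost is therefore at least the number of defects plus the cost of the rotations.

Consider a cell with $e$ edges, at any level of the recursion. A missing edge $\vu\vp$ or $\vu\vq$ implies a defect at one end of the corresponding wire. If the rotation has cost $\mu$ and $j$ unmatched ports, it supplies at least $4-\mu-j$ edges, and each unmatched port implies a defect. So $\mu$ plus the number of defects on these six wires is at least $6-e$.

Next consider a copy of $\III_2$ whose graph has $e\in\{0,1\}$ edges. If its first input wire has no defect at either end, the butterfly has scale 1. If the second has none, the butterfly has scale $\sqrt2$. These two wires therefore have at least $2-e$ defects.

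No defect has been counted twice. Each of the $R$ cells adds two vertices, and each of the $P$ copies of $\III_2$ adds one. Every other vertex except the ground is added together with one edge. If $H$ has $\nu$ vertices and $E$ edges, the cost is thus at least
\[
4R+P+(\nu-1)-E\ \ge\ 4R+P-z(H).\qedhere
\]
\end{proof}

\subsection{Cycles through a cell}

Call the cell with angle $\phi$ \emph{tight} if, after possibly exchanging $\vp$ and $\vq$, its edges form exactly the path
\begin{equation}
\vw-\vp-\vu-\vq-\vv
\label{eq:path}
\end{equation}
and, for some $r\in\{\cos\phi,\sin\phi\}$,
\begin{equation}
\lambda(\vw)\equiv\lambda(\vv)\equiv r\lambda(\vp)\equiv r\lambda(\vq).
\label{eq:tight}
\end{equation}
This is the configuration that produces the savings in \cite{SJ}. The next lemma shows that no other configuration can lie on a cycle.

\begin{lemma}\label{lem:cycle}
Let $H$ be the graph of a subnetwork $\III_n$ with $n\ge4$, or of the complete network $\IV_{n/2}$. Suppose that a cycle of $H$ uses an edge of one of its $n/4$ top-level cells. Then that cell is tight, the cycle contains its whole path (\ref{eq:path}), and the cycle uses no edge of $H_U$.
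\end{lemma}

\begin{proof}
\emph{Step 1: each cell is a forest.} The rotation edges form a forest. A cycle inside the cell would therefore use both $\vu\vp$ and $\vu\vq$, and would put two outputs of equal scale in one class. This contradicts Lemma~\ref{lem:rotation}(b).

\emph{Step 2: the cycle crosses the cell from $\vw$ to $\vv$.} Let $\gamma$ be the cycle and $\phi$ the angle of the cell. In $H$, the vertices $\vp$ and $\vq$ have no edges outside the cell. The edges of $\gamma$ in the cell thus form vertex-disjoint paths ending at terminals. There are only three terminals, so there is exactly one such path.

By Lemma~\ref{lem:chi}, $\chi_\phi$ vanishes on the ratio of every edge of $H$ outside the cell. Hence it vanishes on the ratio of this path. A path in the cell from $\vu$ to $\vw$ or $\vv$ has an odd number of edges between an input and an output of the rotation, so $\chi_\phi$ is odd on its ratio. Our path must therefore join $\vw$ to $\vv$.

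If it passes through $\vu$, it is the path (\ref{eq:path}), and by Step 1 the cell has no other edge. Lemma~\ref{lem:rotation}(c) applies. Input-to-output ratios $r$ and $r^{-1}$ would give the path the ratio $r^{\pm2}$, on which $\chi_\phi$ is nonzero. Both ratios are therefore $r$. The cell is tight, and the path has ratio 1.

If the path avoids $\vu$, call it a \emph{shortcut}. The two inputs of the rotation then lie in one class. Since $\chi_\phi(\tan\phi)\ne0$, Lemma~\ref{lem:rotation}(b) shows that a shortcut has ratio $(\sin2\phi)^{\pm1}$.

\emph{Step 3: the cycle uses no edge of $H_U$.} Apart from the ground, a vertex of $H_U$ meets an edge outside $H_U$ only as the terminal $\vu$ of a cell. By Step 2, if $\gamma$ uses such an edge, then both of its edges at $\vu$ belong to that cell. So $\gamma$ can pass between edges of $H_U$ and other edges only at the ground. A cycle with both kinds of edge would need two such vertices.

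\emph{Step 4: there is no shortcut.} Suppose that $\gamma$ takes a shortcut in the cell $\phi$. If $n=4$, then $\vw$ and $\vv$ both have scale 1, whereas $\sin2\phi$ is irrational.

If $n\ge8$, apply $\chi_{\phi^*}$, which takes the value $\pm1$ on the shortcut. It vanishes on all edges of $H_W$ and $H_V$, whose angles lie in $\Phi_{\le n/8}$. It also vanishes on every tight path, and on a shortcut in any other cell except the twin of $\phi$. By Step 3, $\gamma$ must therefore take a shortcut in the twin. The two shortcuts have the same ends, so $\sin\phi^*\equiv(\cos\phi^*)^{\pm1}$. This is false, since both $\tan\phi^*$ and $\sin\phi^*\cos\phi^*$ are irrational.
\end{proof}

\section{Lower bounds for DCT-III/IV}

\subsection{Counting the cycles}

For a subnetwork $\III_n$ with graph $H$, let $f$ be the number of components of $H$ that contain a top vertex but not the ground. For $n\ge4$, let
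\[
d=z(H)-z(H_U)-z(H_W)-z(H_V)\ge0
\]
be the cycle rank added by the top-level cells, and put $d=0$ for $n=2$. Write $d_U$ and $f_U$ for the same quantities in the subnetwork computing $U$.

The next lemma expresses a conflict between consecutive levels. Each new cycle uses up a component of the level below, and a level that creates cycles has fewer components to offer.

\begin{lemma}\label{lem:count}
For $n\ge2$ we have $f\le n/2-2d$, and for $n\ge4$ we have $d\le f_U$.
\end{lemma}

\begin{proof}
For $n=2$ there is only one top vertex, so assume $n\ge4$. Suppose that $t$ top-level cells have an edge on a cycle of $H$. By Lemma~\ref{lem:cycle} they are tight. Let $J$ be the union of $H_W$, $H_V$, and their $t$ paths (\ref{eq:path}). Every cycle of $H$ lies in $H_U$ or in $J$, and these two graphs have no common edge. Hence
\begin{equation}
z(H)=z(H_U\cup J)=z(H_U)+z(J).
\label{eq:split}
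\end{equation}
Let $g$ be the number of components of $J$ that contain one of the $t$ paths but not the ground.

Build $J$ from $H_W\cup H_V$ by inserting the paths one at a time. Their interior vertices are new, so each insertion either raises the cycle rank by one or merges two components. The first path inserted in each of the $g$ components is a merge, because $H_W$ and $H_V$ meet only at the ground. Therefore
\begin{equation}
d\le t-g.
\label{eq:dtg}
\end{equation}
The top vertices of the $t$ cells account for at most $g$ of the components counted by $f$, and there are $n/2-2t$ other top vertices. So $f\le g+n/2-2t\le n/2-2d$.

Now build $H_U\cup J$ from disjoint copies of $H_U$ and $J$, by identifying their $t+1$ common vertices one at a time. These are the ground and the $t$ terminals $\vu$. Each identification either raises the cycle rank or merges two components, and by (\ref{eq:split}) all of them are merges. They involve at most $f_U+1$ components of $H_U$ and $g+1$ components of $J$. Thus $t+1\le f_U+g+1$, and (\ref{eq:dtg}) gives $d\le f_U$.
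\end{proof}

Applying the first inequality of the lemma to the subnetwork $U$ and substituting in the second, we obtain
\begin{equation}
d+2d_U\le n/4\qquad(n\ge4).
\label{eq:key}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that $z(H)\le M_S(n)$ for every subnetwork $\III_n$. For $n=1$ and $n=2$ there are no cycles, and for $n=4$ inequality (\ref{eq:key}) gives $z(H)\le1$. These bounds agree with $M_S(1)=M_S(2)=0$ and $M_S(4)=1$.

For $n\ge8$, expand the definitions of $d$ and $d_U$. This expresses $z(H)$ as $d+d_U$ plus the cycle ranks of three subnetworks of size $n/4$ and two of size $n/8$. By (\ref{eq:key}) and induction,
\begin{equation}
z(H)\le\frac n4+3M_S(n/4)+2M_S(n/8)=M_S(n).
\label{eq:rec}
\end{equation}
To verify the equality, note that the characteristic polynomial of the recurrence is $x^3-3x-2=(x-2)(x+1)^2$. The last three terms of (\ref{eq:MS}) thus solve the homogeneous recurrence, and substitution shows that the first term is a particular solution.

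Every implementation has two additions per block, the same as the unscaled algorithm. By Lemma~\ref{lem:cost} and (\ref{eq:rec}), an implementation of $\III_N$ saves at most $M_S(N)$ multiplications. This proves part 3.

For part 1, suppose that a cycle in the graph of $\IV_N$ uses a top-level cell. By Lemma~\ref{lem:cycle}, it passes through $\vu$ inside that cell. Since $\vu$ is common to all top-level cells, it uses no other one. The rest of the cycle runs from $\vw$ to $\vv$ within $H_W\cup H_V$, and so passes through the ground. One of its two arcs from $\vu$ to the ground, together with the edge of $H_U$, is then a cycle forbidden by Lemma~\ref{lem:cycle}. Hence no cycle uses a top-level cell, and
\[
z(H)=z(H_W)+z(H_V)\le2M_S(N/2).
\]
Lemma~\ref{lem:cost} and (\ref{eq:FMS}) now give part 1.

An implementation as in part 2 becomes one as in part 1 after at most $N$ multiplications are appended to its final rotations. This proves part 2. Only additions and irrational multiplications were counted in these lower bounds, which proves the last assertion of the theorem. \qed

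\subsection{Scale factors of optimal implementations}

The case of equality also determines the form of the scale factors. In an optimal DCT-IV implementation, both subnetworks of size $n=N/2$ must have $z(H)=M_S(n)$. For $n\ge4$, this equality requires $d+d_U=n/4$, so $d_U=0$ and $d=n/4$ by (\ref{eq:key}). Then (\ref{eq:dtg}) shows that all $n/4$ cells are tight and that $g=0$. Equality must also hold for $H_W$ and $H_V$.

We can therefore iterate (\ref{eq:tight}). Each step multiplies the angle by 4, up to sign and multiples of $\pi/2$. The iteration stops at size 1, where the scale is 1, or at size 2. In the latter case $g=0$ forces $\vw$ or $\vv$ to be joined to the ground, so their common scale is 1 or $\sqrt2$. Thus the $k$th top vertex of either half-size subnetwork has scale
\[
\kappa\prod_{0\le j<\lfloor\log_4n\rfloor}\frac1{r_j(4^j\theta)},
\qquad\theta=\frac{\pi(2k+1)}{2n},
\]
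up to a rational factor. Here $\kappa\in\{1,\sqrt2\}$ and each $r_j$ is $\sin$ or $\cos$, with choices that may depend on $k$. The factor $1/s_{4n,2k+1}$ of \cite{JF,SJ} is the case in which each $r_j$ has the larger absolute value.

\section{DST-IV and MDCT from DCT-IV}

The DST-IV differs from the DCT-IV by signs on the inputs and the order of the outputs. The $2N$ outputs of the inverse MDCT are signed copies of the $N$ outputs of a DCT-IV \cite{SJ}. For both transforms, the minimum over implementations of $\IV_N$ with this relabeling is therefore $F(N)$.

The MDCT network of \cite{SJ} first combines $N$ disjoint pairs of its $2N$ inputs into signed sums $\tilde x_j$, and then applies $\IV_N$. Allow each of these combinations to be any linear program with one addition. The MDCT outputs span the same space as the $\tilde x_j$, so the $N$ computed combinations must span it too. Their supports are disjoint, and hence each is a nonzero multiple of its $\tilde x_j$. Lemma~\ref{lem:rigid} applies.

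A combination whose scale is not 1 costs at least 1, so it can be treated as the first step of a track in the proof of Lemma~\ref{lem:cost}. The bound on multiplications is unchanged. The minimum for the MDCT network is thus exactly $F(N)+N$, the count attained in \cite{SJ}.

Finally, transposing a program for a nonsingular $2\times2$ block does not increase its numbers of additions, multiplications, or irrational multiplications (see, e.g., \cite{SJ2}). The DCT-IV matrix is symmetric. Parts 1 and 2 of Theorem~\ref{thm:main} therefore hold for the transposed network as well, with scaled inputs in place of scaled outputs.

\section{Lower bound for the rescaled FFT}

We now prove Theorem~\ref{thm:fft}. Put $\omega=e^{-2\pi i/n}$. For $n\ge4$, the conjugate-pair FFT \cite{JF} recursively computes the DFTs $U$, $W$, and $V$ of the subsequences $x_{2j}$, $x_{4j+1}$, and $x_{4j-1}$. It then applies one cell for each $0\le k<n/4$:
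\begin{align*}
S^{\pm}&=\omega^kW_k\pm\omega^{-k}V_k,\\
X_k,\ X_{k+n/2}&=U_k\pm S^+,\\
X_{k+n/4},\ X_{k+3n/4}&=U_{k+n/4}\mp iS^- .
\end{align*}
Call these three complex butterflies $\vr$, $\vp$, and $\vq$. Each is a pair of real butterflies, since multiplication by $i$ only relabels wires. For $k\ne0$, each of the two twiddle multiplications is a real $2\times2$ block. By hypothesis, the real and imaginary parts of a complex wire have the same scale.

\subsection{Cost of a cell}

Call a cell \emph{regular} if $k\ne0,n/8$. The total number of cells satisfies $T(n)=T(n/2)+2T(n/4)+n/4$, and there are $O(N)$ subtransforms. The number of regular cells is therefore
\begin{equation}
Q=\tfrac16Nm+O(N).
\label{eq:Q}
\end{equation}
Each has eight real blocks, and hence 16 additions.

Give each complex butterfly a most frequent scale of its ports. By Lemma~\ref{lem:butterfly}, each complex port with a different scale contributes at least 2 to the cost. A regular cell has three terminals: the butterfly $\vu$ producing $U_k$ and $U_{k+n/4}$, and the butterflies $\vw$ and $\vv$ producing $W_k$ and $V_k$. Let $c$ and $s$ be the cosine and sine of $2\pi k/n$. The cell has six possible edges.
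\begin{itemize}
\item Each of $\vu\vp$, $\vu\vq$, $\vr\vp$, $\vr\vq$ is present if its ends have the same scale.
\item Each of $\vr\vw$, $\vr\vv$ is present if its ratio is $c^hs^j$ for some integers $h,j$ with $h+j$ odd.
\end{itemize}

The two inputs of a twiddle block have equal scales, and so do its two outputs. By Lemma~\ref{lem:rotation}, the block costs at least 2, and it costs at least 4 unless its input-to-output ratio has the form just stated. Each missing edge therefore adds at least 2 to the cost, either in a twiddle block or at a butterfly port on the corresponding connection. A regular cell with $e$ edges accounts for a cost of at least
\begin{equation}
4+2(6-e)=16-2e,
\label{eq:fftcost}
\end{equation}
and no multiplication is charged to two cells.

\subsection{Counting the edges}

Whenever a terminal of a regular cell belongs to an irregular cell, replace it by a private copy with the same scale. There are $O(N)$ such copies. Start with the copies as isolated vertices, and insert the regular cells one at a time, in order of increasing $n$.

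We claim that if a newly inserted cell contains a path from $\vu$ to $\vw$ or $\vv$, then the ends of that path were previously in different components. Write $k=2^ak'$ with $k'$ odd, and call $(a,\,k'\bmod4)$ the \emph{type} of the cell. Regularity means that $2^a\le n/16$. Either $2\pi k/n$ or its complement is then an angle $\phi\in\Phi_{n/2^{a+3}}$.

The terminals belong to the cells $k\bmod n/8$ of $U$ and $k\bmod n/16$ of $W$ and $V$. When these cells are regular, they have the same type. No larger subtransform has been inserted yet. The components of the terminals therefore contain only cells of this type, lying in the current subtransform or below it.

The cells below it have angles in $\Phi_{\le n/2^{a+4}}$. In the current subtransform, the only other cell with angle $\phi$ has index $n/4-k$, and its type is different because its odd part is $-k'$ modulo 4. So $\chi_\phi$ vanishes on all edge ratios in these components. It is odd on the ratio of the new path, which proves the claim.

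Let $\Delta$ be the change in the number of components when a cell with $e$ edges is inserted. A component made only of new vertices requires two missing edges if it is $\{\vp\}$ or $\{\vq\}$, and four otherwise. There are five cases.
\begin{itemize}
\item If $e\ge5$, there is no new component, and the cell joins $\vu$ to $\vw$ or $\vv$. The claim gives $\Delta\le-1$.
\item If $e=4$, either there is no new component, or exactly one of $\vp,\vq$ is isolated and the cell joins $\vu$ to $\vw$. In both cases $\Delta\le0$.
\item If $e=3$, there is at most one new component, so $\Delta\le1$.
\item If $e\in\{1,2\}$, then $\Delta\le2$.
\item If $e=0$, then $\Delta=3$.
\end{itemize}
In every case $3e+4\Delta\le14$. The sum of the $\Delta$ is at least minus the initial number of components, which is $O(N)$. The total number of edges is therefore $E\le\frac{14}{3}Q+O(N)$. By (\ref{eq:Q}) and (\ref{eq:fftcost}), the flop count is at least
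\[
32Q-2E\ \ge\ \frac{68}{3}Q-O(N)\ \ge\ \frac{34}{9}Nm-O(N).
\]
This proves Theorem~\ref{thm:fft}. The algorithm of \cite{JF} satisfies its hypotheses and attains the bound up to $O(N)$.

\section{Concluding remarks}

We have shown that every term of the Shao--Johnson count (\ref{eq:F}) is forced by the network, as long as each block has two additions. The obstruction is inequality (\ref{eq:key}): savings at one level of the recursion exclude savings at the next.

Two extensions remain open. The first is to allow more additions within a block. Our bound on multiplications alone then fails, since the familiar rotation with three multiplications and three additions gives $3R+P=\frac12Nm+O(N)$ multiplications. That exchange leaves the flop count unchanged, and we do not know whether combining it with rescaling can bring the total below $F(N)$. The second is to give the real and imaginary parts in Theorem~\ref{thm:fft} independent scale factors. Lemmas \ref{lem:butterfly} and \ref{lem:rotation} still apply, but the two twiddle blocks of a cell share an angle and can then form cycles that our count does not cover.

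\end{document}
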